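# Limits of quantum clustering from a de Finetti theorem free of the data dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a long array of unlabeled quantum systems from a memoryless source can be clustered. There may be any fixed number of classes, pure or mixed, and the cost may be any Lipschitz function of the confusion matrix, such as the fraction of misclassified systems. We prove that every collective measurement on $N$ systems performs like a randomly chosen single-system measurement, whose distribution depends on the source only through its mean state. The error is $O(N^{-1/4}\sqrt{\log N})$ in every finite dimension. This yields a single-letter formula for the optimal asymptotic cost. The same method gives a trace-norm de Finetti theorem for permutation-invariant extensions of an i.i.d. state, in which only the dimension of the extension appears. For unitarily invariant priors of bounded rank, a polynomial-size circuit attains the optimal asymptotic cost to any fixed accuracy. For two equiprobable Haar-random pure states, every protocol misclassifies on average a fraction at least $1/2-1/\pi-o(1)$ of the data, uniformly in the dimension.

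## I. Introduction

A device that receives quantum systems from an uncharacterized source may have to sort them before they can be used. If it is given many labeled examples of each class, it can approach the Helstrom error, which is the error of an observer who knows the states [1–4]. Unsupervised learning asks how much of this performance survives when there are no labels.

Sentís, Monràs, Muñoz-Tapia, Calsamiglia and Bagan [5] posed this question for two unknown pure states. They found the collective measurement most likely to cluster all $N$ systems correctly, and showed that it succeeds with probability of order $N^{-2}$ at fixed dimension. Since this probability vanishes, the more informative quantity for a large data set is how many systems are misplaced. Reference [5] treats that cost numerically for $N\le 8$. It also leaves open the case of more classes and the complexity of its measurement.

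Two facts make the general problem difficult. First, without labels the array is in the state $\rho^{\otimes N}$, where $\rho$ is the mean state of the source, and many different ensembles share the same mean [6]. Second, a clustering device need not identify the ensemble. It only has to label the systems in front of it, and it may compare them coherently. One must therefore bound all collective measurements, also when the dimension far exceeds $N$.

In this paper we show that, for large $N$ and in any dimension, collective processing achieves nothing beyond what knowledge of $\rho$ allows on single systems. We deduce the optimal asymptotic cost for every prior over sources and every Lipschitz cost of the confusion matrix. We then give an efficient protocol for sources of bounded rank and unknown orientation.

The main tool is a new de Finetti theorem. The standard trace-norm theorem [7] and its versions for learning protocols and channels [8–10] have errors that grow polynomially with the local dimensions. The closest is that of Ye, Bergh and Datta [10], which, like ours, needs no non-signalling condition. It holds in the stronger completely positive order, but requires $N$ to exceed a power of the input dimension. For local measurements, Brandão and Harrow [11] reduced the dimension dependence to a logarithm. Independence of the input size is known for *classical* inputs, in their theorem on non-signalling boxes [11] and in the sampling theorem for dense constraint problems of Alon *et al.* [12]. We obtain it for i.i.d. quantum inputs, in trace norm and jointly with their purifications.

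The paper is organized as follows. Section II sets up the problem and states the main results. Section III evaluates the optimal cost for particular sources, including those of Ref. [5]. The proofs are in Section IV, and Section V discusses their scope. Two auxiliary arguments are left to the appendices.

## II. Clustering general quantum sources

A *source* with $k\ge2$ classes is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ of positive operators on $\mathbb C^d$ whose sum $\rho$ is a state. Independently for each of $N$ systems, it draws a label $a$ with probability $\operatorname{tr}\sigma_a$ and emits the state $\sigma_a/\operatorname{tr}\sigma_a$. All dimensions in this paper are finite.

A *protocol* is any POVM on the $N$ systems whose outcome is a string of labels $y\in\{1,\dots,k\}^N$. If $x$ is the true string, the confusion matrix is

$$\hat C_{ab}=\frac1N\,\#\{i:\ x_i=a,\ y_i=b\}.$$

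A *cost* is a real function $\ell$ with $|\ell(C)-\ell(C')|\le|C-C'|_1$, where $|\cdot|_p$ denotes entrywise norms. The main example is the misclassified fraction

$$e(C)=1-\max_{\pi\in S_k}\sum_aC_{a\pi(a)} .$$

For $k=2$, $Ne(\hat C)$ is the Hamming distance of Ref. [5].

The simplest protocols measure the same POVM $M=(M_1,\dots,M_k)$ on every system. Their confusion matrix concentrates at

$$C(\sigma,M)_{ab}=\operatorname{tr}(\sigma_aM_b).$$

Errors will be expressed through

$$\varepsilon_{N,q}=N^{-1/4}\sqrt{\ln (qN)} .$$

### A. Reduction to single systems

We first state the structural result for devices with quantum outputs. Here $R$ is a reference that purifies one datum, and $Y$ is the output attached to that datum.

**Theorem 1.** *Let $\omega$ be a permutation-invariant state on $(R\otimes Y)^{\otimes N}$ whose marginal on $R^{\otimes N}$ is $\rho^{\otimes N}$, and let $\dim Y=q\ge2$. For every $m\le N$ there is a random state $\tau$ on $R\otimes Y$, always satisfying $\tau_R=\rho$, such that the $m$-site marginal of $\omega$ obeys*

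$$\big\|\omega_{(m)}-\mathbb E\,\tau^{\otimes m}\big\|_1\le 22\,q\,m^{3/2}\,\varepsilon_{N,q}. \tag{1}$$

Neither $\dim R$ nor the spectrum of $\rho$ enters the bound. Every extension of $\rho$ arises from a purification by a channel on the purifying system. Hence a permutation-covariant channel fed with i.i.d. inputs acts on any $m$ of them, references included, approximately as a mixture of channels $\Phi^{\otimes m}$.

For clustering we prove the following version, which concerns all $N$ labels at once.

**Theorem 2.** *For every protocol on $N$ systems and every state $\rho$ there is a random single-system POVM $M$ such that, for all sources $\sigma$ with mean $\rho$ and all costs $\ell$,*

$$\big|\mathbb E\,\ell(\hat C)-\mathbb E\,\ell\big(C(\sigma,M)\big)\big|\le 7k\,\varepsilon_{N,k}. \tag{2}$$

One distribution of $M$ thus serves all decompositions of $\rho$ simultaneously.

### B. The optimal cost

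Let the source be drawn from a prior, and let $f_N$ be the least average cost over all protocols on $N$ systems.

**Theorem 3.** *For any prior over sources on $\mathbb C^d$ and any cost $\ell$, define*

$$f_\infty=\mathbb E\Big[\min_M\ \mathbb E\big[\ell(C(\sigma,M))\,\big|\,\rho\big]\Big]. \tag{3}$$

*Then $f_N\ge f_\infty-7k\,\varepsilon_{N,k}$ for all $N$, and $f_N\to f_\infty$ as $N\to\infty$.*

A basic case is the *orbit prior* of $\sigma$, in which the source is $U\sigma U^\dagger$ for a Haar-random unitary $U$. Everything is then known except the orientation. Let $G_\rho$ be the group of unitaries on the support of $\rho$ that commute with $\rho$. Conditioning on the mean leaves $U$ uniform on a coset, so Eq. (3) becomes

$$f_\infty(\sigma)=\min_M\int_{G_\rho}dV\ \ell\big(C(V\sigma V^\dagger,M)\big). \tag{4}$$

This does not depend on the ambient dimension $d$.

### C. An efficient protocol

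Equation (4) can be attained without learning the eigenvectors of $\rho$. Write the Schur–Weyl decomposition as

$$(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda H_{(\lambda)}\otimes H_{\{\lambda\}},$$

where $H_{(\lambda)}$ carries an irrep of $\mathrm U(d)$ and $H_{\{\lambda\}}$ an irrep of $S_N$. We call *alignment* the channel that measures $\lambda$, discards $H_{(\lambda)}$, and replaces it by the highest-weight vector $|h_\lambda\rangle$.

Alignment uses one Schur transform and its inverse, so it can be implemented to accuracy $\delta$ with $\mathrm{poly}(N,\log d,\log(1/\delta))$ gates [13]. A similar circuit, which inserts a maximally mixed state, performs random dimension reduction [14,15]. The use of the highest-weight vector to mark an eigenbasis goes back to Keyl [16].

**Theorem 4.** *Let the mean of $\sigma$ have nonzero eigenvalues $p_1\ge\dots\ge p_r$, and let $\Delta$ be the smallest gap between distinct numbers in $\{p_1,\dots,p_r,0\}$. Express $\sigma$ in an ordered eigenbasis of $\rho$, as a source on $\mathbb C^r$. After alignment all systems lie in $\mathbb C^r$, and measuring any POVM $M$ on each of them gives, for every cost $\ell$,*

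$$\Big|\mathbb E\,\ell(\hat C)-\int_{G_\rho}dV\,\ell\big(C(V\sigma V^\dagger,M)\big)\Big|\le \frac{K\,r\,(k+\Delta^{-1})}{\sqrt N}, \tag{5}$$

*where $K$ is a universal constant.*

The number of systems needed is independent of $d$. The spectrum need not be known either. For any unitarily invariant prior of bounded rank, choosing $M$ according to $\lambda$ attains $f_\infty$ asymptotically, to any fixed accuracy (Appendix A).

## III. The price of missing labels

We write $e_N$ and $e_\infty$ for the optimal costs when $\ell=e$.

### A. Two pure states

Take two equiprobable pure states with overlap $c$. In an eigenbasis of $\rho$ they read

$$|\phi_\pm\rangle=\sqrt{\tfrac{1+c}2}\,|1\rangle\pm\sqrt{\tfrac{1-c}2}\,|2\rangle .$$

Let $\mathbf m$ be the vector of Pauli coefficients of $M_1-M_2$, so that $|\mathbf m|\le1$. Let $\mathbf n$ be the image of the $x$ axis under the rotation $V$. Then

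$$e\big(C(V\sigma V^\dagger,M)\big)=\tfrac12-\tfrac12\sqrt{1-c^2}\,|\mathbf m\cdot\mathbf n| . \tag{6}$$

For $0<c<1$, $\mathbf n$ is uniform on the equator and the largest mean of $|\mathbf m\cdot\mathbf n|$ is $2/\pi$. For $c=0$ it is uniform on the sphere and the largest mean is $1/2$. Therefore

$$e_\infty=\frac12-\frac{\sqrt{1-c^2}}{\pi}\quad(0<c<1),\qquad e_\infty=\frac14\quad(c=0). \tag{7}$$

Both values are attained by alignment followed by a Pauli $X$ measurement. Slightly nonorthogonal states are easier to cluster than orthogonal ones, because their mean singles out an axis.

In the setting of Ref. [5] the two states are independent and Haar random. Then $c^2$ has density $(d-1)(1-c^2)^{d-2}$, and $\mathbb E\sqrt{1-c^2}=(2d-2)/(2d-1)$. Theorem 3 gives, for all $N$ and $d$,

$$e_N\ \ge\ \frac12-\frac1\pi-14\,\varepsilon_{N,2}. \tag{8}$$

With known states the mean error would be $1/(4d-2)$. The limits as $N\to\infty$ are

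$$e_N\to\begin{cases}\dfrac12-\dfrac{2d-2}{(2d-1)\pi}, & d\text{ fixed},\\[2mm] \dfrac12-\dfrac1\pi\approx0.182, & d\to\infty,\ d/N\to0,\\[2mm] \dfrac14, & d/N\to\infty .\end{cases} \tag{9}$$

The first line follows from Theorem 3. In the second regime, $c\to0$ and $c\sqrt N\to\infty$ in probability, so Theorem 4 matches Eq. (8).

In the third regime, $c\sqrt N\to0$ in probability. Replacing $|\phi_\pm\rangle$ by $(|1\rangle\pm|2\rangle)/\sqrt2$ moves each input string by $O(c\sqrt N)$ in trace distance, and produces the orbit prior of an orthonormal pair. For that prior, Theorems 3 and 4 give the limit $1/4$ uniformly in $d$. Extra dimensions therefore help at first, but do harm once they outnumber the data.

We can also analyze the measurement of Ref. [5]. Suppose that alignment is followed by a measurement in the computational basis. A string $y$ with letter counts $\lambda=(\lambda_1,\lambda_2)$ then has POVM element $\mathbb 1_{(\lambda)}\otimes|v_y\rangle\langle v_y|$, where $|v_y\rangle=(\langle h_\lambda|\otimes\mathbb 1)|y\rangle$.

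The norm of $v_y$ depends only on $\lambda$, and $v_y$ is fixed by the permutations that fix $y$. Such vectors form a line in $H_{\{\lambda\}}$, which is the range of the projector $\Omega$ in Eq. (4) of Ref. [5]. Completeness fixes the normalization, so the two POVMs on clusterings coincide.

That measurement therefore has a polynomial-size circuit. However, it corresponds to $\mathbf m$ along the $z$ axis. By Eqs. (5) and (6), its misclassified fraction tends to $1/2$ for every fixed $0<c<1$. The protocol most likely to be entirely correct is typically no better than a random guess.

### B. When labels are unnecessary

*For the orbit prior of any source, $e_\infty$ equals the Helstrom error if and only if some minimum-error POVM consists of functions of $\rho$.*

Such a POVM is $G_\rho$-invariant, so it attains the Helstrom error in Eq. (4). Conversely, suppose that $M$ attains that error in Eq. (4), and put

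$$g_\pi(V)=\sum_a\operatorname{tr}\big(V\sigma_aV^\dagger M_{\pi(a)}\big).$$

Each $g_\pi$ is at most the Helstrom success probability, so some $g_\pi$ equals it on a set of positive measure. Since $g_\pi$ is real analytic and $G_\rho$ is connected, equality holds everywhere. The operators $\int dV\,V^\dagger M_{\pi(a)}V$ then form a minimum-error POVM, and by Schur's lemma they are functions of $\rho$.

For $k=2$, a minimum-error POVM commutes with $\sigma_1-\sigma_2$. If it also commutes with $\rho$, it commutes with both classes. Suppose that the classes share no nontrivial invariant subspace of the support, which is the generic case. Then labels strictly help, unless guessing without measuring is already optimal.

### C. Many classes and highly mixed classes

Consider the orbit prior of $k$ equiprobable orthonormal states. We score a clustering by its purity $\sum_b\max_aC_{ab}$, the fraction of systems that belong to the majority class of their cluster.

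A Haar-random unit vector $\psi\in\mathbb C^k$ satisfies $\mathbb E\max_a|\psi_a|^2=k^{-1}\sum_{j\le k}1/j$. Decomposing each $M_b$ into rank-one terms in Eq. (4) bounds the asymptotic purity by

$$\frac1k\sum_{j=1}^k\frac1j\ \sim\ \frac{\ln k}{k}, \tag{10}$$

and any basis measurement attains this value. Classical data with $k$ distinct values can be clustered perfectly.

For highly mixed data, essentially only the eigenvalue of $\rho$ can be used. Let $f_{\rm sp}$ be the minimum of $\ell(C(\sigma,M))$ over POVMs made of functions of $\rho$. For every orbit prior, Appendix B shows that

$$f_N\ \ge\ f_{\rm sp}-k\sqrt{\|\rho\|_\infty}-7k\,\varepsilon_{N,k}. \tag{11}$$

For example, let two equiprobable classes be maximally mixed on subspaces of the same dimension $s$. Exchanging the principal vectors of the two subspaces defines a unitary that swaps the classes and commutes with $\rho$. Hence $f_{\rm sp}=1/2$ for the cost $e$, and

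$$e_N\ge\tfrac12-2s^{-1/2}-14\,\varepsilon_{N,2}.$$

This holds even for orthogonal subspaces, and whatever the relative sizes of $N$, $s$ and $d$.

## IV. Methods

We first measure part of the array so that all empirical averages on the rest have small variance. This step adapts the conditioning method of Refs. [11,17], with an information bound of the type used in parallel repetition [18]. We then turn small variances into independence in trace norm.

We use natural logarithms and two standard results.

(U) *Given states $\omega_{DY}$ and $\zeta_D$, there is a state $\xi_{DY}$ with $\xi_D=\zeta$ and $\|\xi-\omega\|_1\le2\sqrt{D(\omega_D\|\zeta)}$.* Indeed, Uhlmann's theorem gives an extension with the same root fidelity $F$ as the marginals. Then $\|\xi-\omega\|_1\le2\sqrt{1-F^2}$ and $1-F^2\le-\ln F^2\le D(\omega_D\|\zeta)$.

(G) *If $u$ is a linear map from a matrix algebra, with the operator norm, into a Hilbert space, then every finite family $L_\nu$ satisfies*

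$$\sum_\nu\|u(L_\nu)\|^2\le\|u\|^2\Big(\Big\|\sum_\nu L_\nu^\dagger L_\nu\Big\|_\infty+\Big\|\sum_\nu L_\nu L_\nu^\dagger\Big\|_\infty\Big).$$

This is the little noncommutative Grothendieck inequality of Pisier and Haagerup [19].

### A. Conditioning

**Lemma 1.** *Let a state on $R_1\cdots R_JDF$ be symmetric in $R_1,\dots,R_J$, and let its marginal on $R_1\cdots R_JD$ be a product over these $J+1$ systems. Then $I(R_1;DF)\le(2\ln\dim F)/J$.*

*Proof.* By the chain rule and independence,

$$I(R_1\cdots R_J;DF)=\sum_jI(R_j;DFR_1\cdots R_{j-1})\ge J\,I(R_1;DF).$$

The left side equals $I(R_1\cdots R_J;F|D)$, which is at most $2\ln\dim F$. ∎

Let $\omega$ be as in Theorem 1. We call each pair $RY$ a *site*, and each group of $m$ sites a *block*. Assume $\sqrt N\ge8m$, and set

$$\varepsilon=\varepsilon_{N,q},\qquad n=\Big\lfloor\frac{\sqrt N}{4m}\Big\rfloor,\qquad T=\lfloor\sqrt N\rfloor .$$

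Since $\ln(qN)\ge4$, these choices satisfy

$$(T+1)nm\le N/2,\qquad T\ge\sqrt N/2,\qquad 1/n\le2m\varepsilon^2 . \tag{12}$$

For an operator $L$ on a block, $\bar L$ denotes its average over $n$ disjoint blocks $B^n=B_1\cdots B_n$. For a state $\beta$ of these blocks, define

$$v(\beta)=\max\big\{\operatorname{tr}\beta\bar H^2-(\operatorname{tr}\beta\bar H)^2:\ H=H^\dagger,\ \|H\|_\infty\le1\big\}.$$

The variance is convex in $H$, so the maximum is attained with $H^2=\mathbb 1$.

**Lemma 2.** *There is a measurement with finitely many outcomes $w$, leaving at least $N/2+nm$ sites untouched, with the following property. Let $\omega^w$ be the conditional state of those sites, among which we pick $n$ blocks $B^n$ and one further site $R_0Y_0$. Then*

$$\mathbb E\,v(\omega^w_{B^n})\le12m\varepsilon^2,\qquad \mathbb E\,D\big(\omega^w_{R_0B^n}\,\big\|\,\rho\otimes\omega^w_{B^n}\big)\le2\varepsilon^2. \tag{13}$$

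*Proof.* Consider $T$ rounds of the following procedure. Given the record $w$ so far, choose $H$ with $H^2=\mathbb 1$ attaining $v_w=v(\omega^w_{B^n})$. Measure $H$ on $n$ fresh blocks, and append the average $X$ of the outcomes to the record.

Every conditional state is permutation invariant on the untouched sites. Let $W_t$ be the record after $t$ rounds. It takes at most $(n+1)^T$ values, so

$$\ln|W_t|\le\tfrac12\sqrt N\ln N.$$

Fix a block $B=R_BY_B$ that is never measured, and let $\chi_t=I(B;W_t)$. At least $N/4m$ disjoint blocks are never measured, and their references are independent. Lemma 1 with $F=W_T$ and trivial $D$ gives

$$\chi_T=I(R_B;W_T)+I(Y_B;W_T|R_B)\le\frac{4m\ln N}{\sqrt N}+2m\ln q\le2m\ln(qN). \tag{14}$$

This bound replaces the usual one by the logarithm of the dimension of $B$.

Next we bound the increments of $\chi_t$ from below. Condition on $W_t=w$, and let $h=\pm1$ be the outcome that $H$ would give on $B$. By symmetry, the covariance $\kappa=\operatorname{Cov}(h,X)$ equals the covariance of the outcomes on any two distinct fresh blocks. Hence

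$$v_w=\operatorname{Var}X=\frac{\operatorname{Var}h}{n}+\Big(1-\frac1n\Big)\kappa .$$

If $v_w>1/n$, then $\kappa\ge v_w-1/n$, and Cauchy–Schwarz gives

$$\operatorname{Var}\big(\mathbb E[h|X]\big)\ge\kappa^2/v_w\ge v_w-2/n.$$

The final bound is trivial if $v_w\le1/n$. Pinsker's inequality now yields

$$\chi_{t+1}-\chi_t=I(B;X|W_t)\ge\tfrac12\big(\mathbb E\,v_{W_t}-2/n\big).$$

By Eqs. (12) and (14), some $t<T$ has increment at most $4m\varepsilon^2$. We stop after that number of rounds. Then $\mathbb E\,v_{W_t}\le8m\varepsilon^2+2/n\le12m\varepsilon^2$.

The second expectation in Eq. (13) equals $I(R_0;B^nW_t)$. Apply Lemma 1 to the references of the $J\ge N/2$ untouched sites outside $B^n$. Take $D$ to be the references in $B^n$, and $F$ to be the outputs in $B^n$ together with $W_t$. This gives

$$I(R_0;B^nW_t)\le\frac4N\Big(nm\ln q+\tfrac12\sqrt N\ln N\Big)\le2\varepsilon^2 .\qquad∎$$

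### B. From variances to trace norm

A small variance controls only products of observables, and in large dimension these do not control the trace norm. The next lemma closes this gap when the large part of a site is independent of the blocks.

**Lemma 3.** *Let $\xi$ be a state on $RYB^n$ with $\dim Y=q$ and $\xi_{RB^n}=\rho\otimes\beta$, where $\beta$ is symmetric in the blocks. Then*

$$\Big\|\frac1n\sum_{l=1}^n\xi_{RYB_l}-\xi_{RY}\otimes\beta_B\Big\|_1\le4\sqrt2\,q\sqrt{v(\beta)} .$$

*Proof.* Let $|i\rangle$ be an eigenbasis of $\rho$ with nonincreasing eigenvalues $p_i$, and let $|\alpha\rangle$ be an orthonormal basis of $Y$. Take a Hermitian contraction

$$O=\sum|i\alpha\rangle\langle j\gamma|\otimes O_{i\alpha,j\gamma}$$

on $RYB$, and write $\tilde L=\bar L-(\operatorname{tr}\beta\bar L)\mathbb 1$. The trace of $O$ against the difference in the statement is $\operatorname{tr}\xi X$, where

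$$X=\sum|i\alpha\rangle\langle j\gamma|\otimes\tilde O_{i\alpha,j\gamma}.$$

Let $\theta_{ij}$ be $1$, $1/2$ or $0$ according as $i<j$, $i=j$ or $i>j$. Inserting $\theta_{ij}$ in this sum defines an operator $X_+$ with $X=X_++X_+^\dagger$.

Averaging $\xi$ over the $q^2$ Weyl unitaries on $Y$ shows that $\xi\le q\,\rho\otimes\mathbb 1_Y\otimes\beta$. By Cauchy–Schwarz,

$$|\operatorname{tr}\xi X|^2\le4\operatorname{tr}\xi X_+^\dagger X_+\le4q\sum_\nu\|\tilde L_\nu\beta^{1/2}\|_2^2, \tag{15}$$

where $\nu=(i,\alpha,j,\gamma)$ and $L_\nu=\theta_{ij}\sqrt{p_j}\,O_{i\alpha,j\gamma}$.

The triangular splitting ensures that $\theta_{ij}^2p_j\le\min(p_i,p_j)$. This bounds both sums in (G):

$$\sum_\nu L_\nu^\dagger L_\nu\le\sum_{j,\gamma}p_j(O^2)_{j\gamma,j\gamma}\le q\mathbb 1,\qquad \sum_\nu L_\nu L_\nu^\dagger\le\sum_{i,\alpha}p_i(O^2)_{i\alpha,i\alpha}\le q\mathbb 1 .$$

The map $u(L)=\tilde L\beta^{1/2}$ into the Hilbert–Schmidt operators has norm at most $2\sqrt{v(\beta)}$, as one sees by splitting $L$ into Hermitian and anti-Hermitian parts. By (G), the last sum in Eq. (15) is at most $8q\,v(\beta)$. Thus $|\operatorname{tr}\xi X|^2\le32q^2v(\beta)$. ∎

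*Proof of Theorem 1.* If $\sqrt N<8m$, the right side of Eq. (1) exceeds $2$ and there is nothing to prove. Otherwise apply Lemma 2, and call $v_w$ and $D_w$ the two quantities averaged in Eq. (13).

By (U), there is a state $\xi^w$ on $R_0Y_0B^n$ within $2\sqrt{D_w}$ of the corresponding marginal of $\omega^w$, with $\xi^w_{R_0B^n}=\rho\otimes\omega^w_{B^n}$. Put $\tau^w=\xi^w_{R_0Y_0}$, whose marginal on $R_0$ is exactly $\rho$. Lemma 3 and the symmetry of $\omega^w$ give

$$\big\|\omega^w_{(m+1)}-\tau^w\otimes\omega^w_{(m)}\big\|_1\le\delta_w:=2\sqrt{D_w}+4\sqrt2\,q\sqrt{v_w}.$$

Partial traces give the same bound with $m$ replaced by any $j$, $0\le j<m$. Telescoping, we find $\|\omega^w_{(m)}-(\tau^w)^{\otimes m}\|_1\le m\delta_w$. Finally, $\mathbb E\,\omega^w_{(m)}=\omega_{(m)}$, and Eq. (13) gives

$$\mathbb E\,\delta_w\le\big(2\sqrt2+8\sqrt6\,q\sqrt m\big)\varepsilon\le22\,q\sqrt m\,\varepsilon .\qquad∎$$

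### C. Clustering protocols

*Proof of Theorem 2.* The bound is trivial for $N<64$, so assume $N\ge64$. We may take the protocol to be permutation covariant, since shuffling the inputs and unshuffling the labels leaves the law of $\hat C$ unchanged.

Purify $\rho$ as $|\sqrt\rho\rangle=\sum_{i\le r}\sqrt{p_i}\,|i\rangle|i\rangle_R$, with $R=\mathbb C^r$. Every source with mean $\rho$ has the form

$$\sigma_a=\sqrt\rho\,F_a^{\mathsf T}\sqrt\rho \tag{16}$$

for a POVM $F$ on $R$, and measuring $F$ on the reference prepares that source [6].

Run the protocol on $|\sqrt\rho\rangle^{\otimes N}$ and store the labels in registers $Y=\mathbb C^k$. The resulting state $\omega$ satisfies the hypotheses of Theorem 1, and it does not depend on $F$. Measuring $\{F_a\otimes|b\rangle\langle b|\}$ on every site reproduces the joint law of $(x,y)$.

Apply Lemma 2 with $m=1$ and $q=k$, and construct $\tau^w$ as above. Because $\tau^w_R=\rho$, the relation

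$$\langle b|\tau^w|b\rangle=\sqrt\rho\,(M^w_b)^{\mathsf T}\sqrt\rho$$

defines a POVM $M^w$ on the support of $\rho$, which we extend arbitrarily to $\mathbb C^d$. It satisfies $\operatorname{tr}[\tau^w(F_a\otimes|b\rangle\langle b|)]=C(\sigma,M^w)_{ab}$ for every $F$.

Let $\hat C'$ be the confusion matrix of the $n$ sites $B^n$, and let $C^w$ be its mean given $w$. The law of $\hat C'$ does not depend on what is measured at the other sites. We make three comparisons.

First, the pairs $(x_i,y_i)$ are exchangeable. Sampling without replacement gives $\mathbb E|\hat C-\hat C'|_2^2\le1/n\le2\varepsilon^2$.

Second, for signs $s_{ab}=\pm1$ the operator $H=\sum s_{ab}F_a\otimes|b\rangle\langle b|$ is a Hermitian contraction. Given $w$, the variance of $\sum s_{ab}\hat C'_{ab}$ exceeds that of $\bar H$ by $(1-\langle H^2\rangle)/n\le1/n$. Averaging over independent uniform signs gives

$$\mathbb E|\hat C'-C^w|_2^2\le\mathbb E\,v_w+1/n\le14\varepsilon^2 .$$

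Third, $\mathbb E|C^w-C(\sigma,M^w)|_1\le\mathbb E\|\omega^w_{(1)}-\tau^w\|_1\le2\sqrt2\,\varepsilon$.

Since $|\cdot|_1\le k|\cdot|_2$, the expected cost changes in total by at most $(\sqrt2\,k+\sqrt{14}\,k+2\sqrt2)\varepsilon\le7k\varepsilon$. ∎

*Proof of Theorem 3.* Fix a protocol and condition on $\rho$. The POVM of Theorem 2 is independent of the remaining randomness in $\sigma$. The conditional cost is therefore at least $\min_M\mathbb E[\ell(C(\sigma,M))|\rho]-7k\varepsilon_{N,k}$. Averaging over $\rho$ proves the lower bound. Appendix A shows that $\limsup f_N\le f_\infty$. ∎

### D. Alignment

*Proof of Theorem 4.* All implied constants are universal, and we may assume $N\ge4$. Alignment is unchanged if $U^{\otimes N}$ is applied to its input, so we may take $\rho=\operatorname{diag}(p_1,\dots,p_r,0,\dots,0)$.

Let $\Xi$ be the state obtained by aligning the data registers $A$ of $|\sqrt\rho\rangle^{\otimes N}$. It has four properties.

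(a) It is supported on the symmetric subspace of $(\mathbb C^r\otimes\mathbb C^r)^{\otimes N}$. Indeed, only diagrams with at most $r$ rows occur, $h_\lambda$ has weight $\lambda$, and the Kraus operators commute with permutations.

(b) Its marginal on the references is $\rho^{\otimes N}$.

(c) Its one-system marginal obeys $\operatorname{tr}(\rho\,\Xi_A)\ge\operatorname{tr}\rho^2$. Indeed, on block $\lambda$ the observable $\sum_j\rho_{A_j}$ has eigenvalues $\sum_ip_i\mu_i$, with $\mu$ ranging over the weights. The largest belongs to $\mu=\lambda$, so alignment cannot lower the mean of this observable.

(d) It is invariant under $(V^{\mathsf T})^{\otimes N}$ on the references, for $V\in G_\rho$. This is because $(\mathbb 1\otimes V^{\mathsf T})|\sqrt\rho\rangle=(V\otimes\mathbb 1)|\sqrt\rho\rangle$.

Measure $n=\lfloor N/2\rfloor$ sites with the covariant POVM proportional to $|\psi\rangle\langle\psi|^{\otimes n}d\psi$. Let $\Xi^\psi$ be the conditional state of the other $N'=N-n$ sites, and write $\psi$ also for the projector. The argument of Ref. [7] gives

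$$\mathbb E\big[1-\langle\psi|\Xi^\psi_{(1)}|\psi\rangle\big]=O(r^2/N),\qquad\big\|\Xi_{(2)}-\mathbb E\,\psi^{\otimes2}\big\|_1=O(r^2/N). \tag{17}$$

For completeness, put $P=\psi^{\otimes2}$ and $\xi=\Xi^\psi_{(2)}$. Schur's lemma and (a) give $\mathbb E\,P\xi=(1-g)\Xi_{(2)}$, where $1-g$ is the ratio of the dimensions of the symmetric subspaces of $n$ and $n+2$ sites. Thus $g\le2r^2/n$, and taking the trace yields the first estimate. The identity

$$\xi-P\xi P=(\xi-P\xi)+(\xi-\xi P)-(\mathbb 1-P)\xi(\mathbb 1-P)$$

gives $\|\Xi_{(2)}-\mathbb E P\xi P\|_1\le3g$. Together with $\|\mathbb EP-\mathbb EP\xi P\|_1=g$, this yields the second.

We now locate $\psi$. Write $|\psi\rangle=\sum Z_{ij}|i\rangle|j\rangle$, so that its marginals are $ZZ^\dagger$ and $(Z^\dagger Z)^{\mathsf T}$. These have the same purity. By (b) and Eq. (17), applied to the swap of two references, its mean is $\operatorname{tr}\rho^2+O(r^2/N)$. By (b) and (c), the mean overlap of either marginal with $\rho$ is at least $\operatorname{tr}\rho^2-O(r^2/N)$. Hence

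$$\mathbb E\|ZZ^\dagger-\rho\|_2^2+\mathbb E\|Z^\dagger Z-\rho\|_2^2=O(r^2/N). \tag{18}$$

Let $Z_0$ be the part of $Z$ that is block diagonal in the eigenspaces of $\rho$. The identity $[\rho,Z]=(\rho-ZZ^\dagger)Z+Z(Z^\dagger Z-\rho)$ implies

$$\|Z-Z_0\|_2\le\Delta^{-1}\big(\|ZZ^\dagger-\rho\|_2+\|Z^\dagger Z-\rho\|_2\big).$$

Almost surely $Z_0$ is invertible, with polar decomposition $Z_0=V|Z_0|$ and $V\in G_\rho$. By (d), the law of $Z$ is invariant under right multiplication by $G_\rho$, so $V$ is Haar distributed.

We use two further inequalities:

$$\big\||Z_0|-|Z|\big\|_2\le\sqrt2\,\|Z_0-Z\|_2,\qquad \big\||Z|-\sqrt\rho\big\|_2\le p_r^{-1/2}\|Z^\dagger Z-\rho\|_2 .$$

The first is due to Araki and Yamagami [20]. The second follows by taking matrix elements between eigenvectors of $|Z|$ and of $\rho$. Since $\Delta\le p_r\le1$, Eq. (18) gives

$$\mathbb E\|Z-V\sqrt\rho\|_2=O\Big(\frac{r}{\Delta\sqrt N}\Big). \tag{19}$$

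With $F$ as in Eq. (16), define $C^\psi_{ab}=\langle\psi|M_b\otimes F_a|\psi\rangle$. This equals $C(V\sigma V^\dagger,M)_{ab}$ when $Z=V\sqrt\rho$. In general,

$$|C^\psi-C(V\sigma V^\dagger,M)|_1\le2\|Z-V\sqrt\rho\|_2. \tag{20}$$

It remains to compare $C^\psi$ with the confusion matrix $\hat C'$ of the $N'$ remaining sites. For signs $s_{ab}$, let $H=\sum s_{ab}(M_b\otimes F_a-C^\psi_{ab}\mathbb 1)$. Then $\|H\|_\infty\le2$ and $\psi H\psi=0$. With $Q=\mathbb 1-\psi$, we can thus write $H=HQ+L$, where $L=QH\psi$.

Bars now denote averages over the $N'$ sites. Let $\Psi$ purify $\Xi^\psi$, and put $\gamma=\operatorname{tr}Q\,\Xi^\psi_{(1)}$. Both $HQ$ and $L^\dagger$ have $Q$ as their rightmost factor, so $\|\overline{HQ}\,\Psi\|$ and $\|\bar L^\dagger\Psi\|$ are at most $2\sqrt\gamma$. Moreover,

$$\|\bar L\Psi\|^2=\|\bar L^\dagger\Psi\|^2+\frac1{N'}\langle\Psi|\overline{[L^\dagger,L]}|\Psi\rangle\le4\gamma+\frac4{N'} .$$

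Hence $\|\bar H\Psi\|^2=O(\gamma+1/N)$. As in Section IV C, the measured average has at most $1/N'$ additional variance. Averaging over the signs and using Eq. (17), we obtain $\mathbb E|\hat C'-C^\psi|_1=O(kr/\sqrt N)$.

Finally, exchangeability gives $\mathbb E|\hat C-\hat C'|_1=O(k/\sqrt N)$ when all sites are measured with $M\otimes F$. The law of $\hat C'$ is the same in both experiments. Adding these two errors to those of Eqs. (19) and (20) proves Eq. (5). ∎

## V. Discussion

We have reduced the asymptotic clustering of a memoryless quantum source, for Lipschitz costs of the confusion matrix, to an optimization over one single-system measurement. Three consequences deserve comment.

*Collective measurements save samples but do not lower the limiting cost.* Alignment reaches Eq. (4) with a number of systems that does not involve $d$. Theorem 2 shows that, for large $N$, no device does appreciably better than an observer who is told $\rho$ and measures one system at a time.

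*A second copy can remove the obstruction.* Suppose that each datum consists of two copies of one of two distinct pure states. The support of the mean state then contains exactly two product rays, so the mean determines the source up to relabeling. By Theorem 3, the Helstrom error for the two-copy states is then reached without labels.

*The reduction also covers devices that pass quantum data on.* In Theorem 1 the output $Y$ may hold a label together with a quantum register of bounded dimension. Trade-offs between accuracy and retained information, when assessed on a bounded number of systems, are therefore constrained by mixtures of single-system instruments.

Some questions remain open. The exponent $1/4$ in Theorem 2 cannot be raised beyond $1/2$, because the class sizes fluctuate, but we do not know its optimal value. Some dependence on $q$ is necessary in Theorem 1, as antisymmetric states show when $R$ is trivial [7]. Our efficient protocol needs a rank and inverse spectral gaps that are small compared with $N$, as quantified in Eq. (5). Outside that range the lower bounds still hold, but they need not be tight at finite $N$. Finally, we have not addressed the conjecture of Ref. [5] on the exact form of the optimal POVM at finite $N$.

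## Appendix A: Attaining the optimal cost

Fix the prior and $\delta>0$. By compactness there are POVMs $M^1,\dots,M^J$ such that restricting the minimum in Eq. (3) to them increases it by at most $\delta$.

Measure $\lceil\sqrt N\rceil$ systems with a fixed informationally complete POVM, and label them arbitrarily. Choose the index $j$ that minimizes the posterior mean of $\ell(C(\sigma,M^j))$, and measure $M^j$ on the other systems. By the law of large numbers, the average cost differs by $o(1)$ from the expectation of this minimal posterior mean.

An infinite record determines $\rho$ almost surely, and its law depends on $\sigma$ only through $\rho$. By martingale convergence, each of the $J$ posterior means therefore tends in $L^1$ to $\mathbb E[\ell(C(\sigma,M^j))|\rho]$. Thus $\limsup f_N\le f_\infty+\delta$ for every $\delta>0$.

Now let the prior be unitarily invariant, with ranks at most $r$. We may express $\sigma$ in an ordered eigenbasis of $\rho$ and choose the $M^j$ on $\mathbb C^r$. The conditional law of $\sigma$ is $G_\rho$-invariant, and the best index is a measurable function $j(p)$ of the spectrum.

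There are disjoint compact sets of spectra, of total prior mass at least $1-\delta$, on each of which $j(p)$ is constant. They lie at positive distance from one another, and $\lambda/N\to p$ in probability [21]. On these sets, a finite table applied to the rounded value of $\lambda/N$ therefore returns $j(p)$ with probability tending to one.

Theorem 4 and dominated convergence show that alignment followed by the selected POVM has limiting cost at most $f_\infty+3\delta$. For fixed $k$, $r$ and table, the circuit has size polynomial in $N$ and $\log d$.

## Appendix B: Highly mixed sources

Let $\rho$ have distinct nonzero eigenvalues $\mu_j$ with multiplicities $d_j$. Superscripts $jl$ denote the corresponding blocks of an operator. For a Haar-random $V=\bigoplus_jV_j$,

$$C(V\sigma V^\dagger,M)_{ab}=\sum_{j,l}\operatorname{tr}\big(M_b^{lj}V_j\sigma_a^{jl}V_l^\dagger\big).$$

After centering, distinct terms are uncorrelated, since the $V_j$ are independent and have uniform phases.

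A term with $j\ne l$ has variance $\|M_b^{lj}\|_2^2\|\sigma_a^{jl}\|_2^2/(d_jd_l)$. A term with $j=l$ is constant if $d_j=1$. Otherwise its variance is at most $\|M_b^{jj}\|_2^2\|\sigma_a^{jj}\|_2^2/(d_j^2-1)$.

Equation (16) and $\sum_aF_a^2\le\mathbb 1$ give $\sum_a\|\sigma_a^{jl}\|_2^2\le\mu_j\mu_l\min(d_j,d_l)$. Therefore

$$\sum_{a,b}\operatorname{Var}C_{ab}\le\sum_{b,j,l}\mu_j\mu_l\|M_b^{lj}\|_2^2=\sum_b\operatorname{tr}(M_b\rho M_b\rho)\le\|\rho\|_\infty .$$

The mean of the matrix is $C(\sigma,M')$, where each $M'_b=\int dV\,V^\dagger M_bV$ is a function of $\rho$. The integral in Eq. (4) is thus at least $f_{\rm sp}-k\sqrt{\|\rho\|_\infty}$, and Theorem 3 gives Eq. (11).

## References

[1] C. W. Helstrom, *Quantum Detection and Estimation Theory* (Academic Press, 1976).

[2] M. Guţă and W. Kotłowski, "Quantum learning: asymptotically optimal classification of qubit states," New J. Phys. **12**, 123032 (2010).

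[3] G. Sentís, J. Calsamiglia, R. Muñoz-Tapia, and E. Bagan, "Quantum learning without quantum memory," Sci. Rep. **2**, 708 (2012).

[4] M. Fanizza, A. Mari, and V. Giovannetti, "Optimal universal learning machines for quantum state discrimination," arXiv:1805.03477.

[5] G. Sentís, A. Monràs, R. Muñoz-Tapia, J. Calsamiglia, and E. Bagan, "Unsupervised classification of quantum data," Phys. Rev. X **9**, 041029 (2019), arXiv:1903.01391.

[6] L. P. Hughston, R. Jozsa, and W. K. Wootters, "A complete classification of quantum ensembles having a given density matrix," Phys. Lett. A **183**, 14 (1993).

[7] M. Christandl, R. König, G. Mitchison, and R. Renner, "One-and-a-half quantum de Finetti theorems," Commun. Math. Phys. **273**, 473 (2007).

[8] A. Monràs, G. Sentís, and P. Wittek, "Inductive supervised quantum learning," Phys. Rev. Lett. **118**, 190503 (2017).

[9] M. Berta, F. Borderi, O. Fawzi, and V. B. Scholz, "Semidefinite programming hierarchies for quantum error correction," arXiv:1810.12197.

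[10] L. Ye, B. Bergh, and N. Datta, "Quantum de Finetti theorems for states and channels in any distance measure," arXiv:2609.40343.

[11] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," Commun. Math. Phys. **353**, 469 (2017).

[12] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," J. Comput. Syst. Sci. **67**, 212 (2003).

[13] A. W. Harrow, Ph.D. thesis, arXiv:quant-ph/0512255; H. Krovi, "An efficient high dimensional quantum Schur transform," Quantum **3**, 122 (2019); A. Burchardt *et al.*, "High-dimensional quantum Schur transforms," arXiv:2509.22640.

[14] S. Yoshida, A. Soeda, and M. Murao, "Universal construction of decoders from encoding black boxes," Quantum **7**, 957 (2023).

[15] A. Lowe and X. Tan, "Random dimension reduction and learning symmetric properties of quantum states," arXiv:2606.23592.

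[16] M. Keyl, "Quantum state estimation and large deviations," Rev. Math. Phys. **18**, 19 (2006).

[17] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA* (2012).

[18] R. Raz, "A parallel repetition theorem," SIAM J. Comput. **27**, 763 (1998).

[19] G. Pisier, J. Funct. Anal. **29**, 397 (1978); U. Haagerup, "The Grothendieck inequality for bilinear forms on C\*-algebras," Adv. Math. **56**, 93 (1985), Appendix.

[20] H. Araki and S. Yamagami, "An inequality for Hilbert–Schmidt norm," Commun. Math. Phys. **81**, 89 (1981).

[21] M. Keyl and R. F. Werner, "Estimating the spectrum of a density operator," Phys. Rev. A **64**, 052311 (2001).
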